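# How Abruptly Can the Mean-Square Inference Error Change with Data Freshness?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shisher and Sun showed that the error of real-time supervised learning is nearly non-decreasing in the Age of Information (AoI) when the data is nearly Markovian. Their analysis leaves the shape of the error unrestricted for other data. We determine how far this result can be strengthened for stationary data under the quadratic loss. Suppose that the feature has rank $d$; for example, it takes $d+1$ values, or it is $d$-dimensional and jointly Gaussian with the target. Without any Markov assumption, we prove a sum rule: around every AoI value, the harmonically weighted difference between the errors of staler and fresher features is at most $\sum_{j\le d}1/(j-\frac12)$ times the target variance. This constant is optimal for every $d$. We then characterize the rank needed to approximate a prescribed normalized error curve $f$ on $N$ AoI values. If $f$ has total variation $o(\ln N/\ln\ln N)$ and the tolerance vanishes slowly enough, the minimum rank is $e^{\Lambda(f)}N^{o(1)}$, where $\Lambda(f)$ is an explicit sum of differences of window averages. In particular, a step of relative height $a$ in the middle of the range needs rank $N^{a+o(1)}$. The lower bound is matched both by Gaussian data and by finite-alphabet data with a rare-event binary target.

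**Index Terms**—Age of Information, supervised learning, non-monotonic AoI functions, feature dimension, converse bounds.

## I. Introduction

Many networked systems act on predictions made from old measurements. A base station predicts a fading channel from earlier pilots, and a controller predicts the state of a machine from sensor readings that were delayed in transit. The cost of this delay is described by a curve $p(\delta)$, the inference error when the feature is $\delta$ slots old. The argument $\delta$ is the *Age of Information* (AoI) [2].

Shisher and Sun [1] found that $p$ need not be monotonic. They wrote it as a difference of two non-decreasing functions and showed that the subtracted function is $O(\epsilon)$ when the data forms an $\epsilon$-Markov chain [1, Theorems 1 and 3]. Every sequence is a difference of two non-decreasing sequences, so this gives no restriction when $\epsilon$ is large. Accordingly, their "selection-from-buffer" schedulers allow $p$ to be any bounded function.

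We ask which curves can actually occur. Under the quadratic loss, the answer depends on the size of the feature, which we measure by a rank $d$. Our contributions for stationary data are as follows:

- We first observe that, if the rank is unrestricted, the $\epsilon$-Markov property implies nothing about the error curve of Gaussian data beyond approximate monotonicity (Proposition 1).

- We prove a sum rule for every source of rank $d$, Markovian or not, with the best constant for each $d$ (Theorem 1). It implies that an error which jumps by a fraction $a$ of the target variance between two adjacent ranges of $n$ AoI values requires $d\ge e^{-2}n^{a}$.

- We show that different time scales draw on one common budget of about $\ln d$, even when they are examined at different AoI values (Theorem 2).

- Our main result is that, to leading order, this budget is the only restriction on curves of small total variation. For each such curve $f$ on $N$ AoI values, the logarithm of the minimum rank that achieves tolerance $\eta$ is $\Lambda(f)\pm O(\eta\ln N)$, provided that $\eta$ is not too small (Theorem 3). For large $N$, this covers all monotonic curves and all curves with a bounded number of dips. It also gives an asymptotically tight limit on the sensitivity of zero-wait selection-from-buffer to the buffer position (Corollary 2).

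- We give examples showing that the restrictions on the variation and on the loss function cannot simply be removed (Proposition 2).

### A. Related Works

Monotonic aging for Markov sources was established in [3]. The $\epsilon$-Markov analysis of [1] was developed further in [4] and evaluated for Gaussian autoregressive processes in [5]. In [5], [6], the error was shown to be non-increasing in the feature length. Decay rates of the information carried by the entire remote past were studied in [7]. These studies do not give a lower bound on the feature size needed for a given error curve.

Our tools have classical antecedents. The eigenvalues in Lemma 1 are those of the imaginary part of the Volterra operator, and the logarithmic growth of triangular truncation is well known [8], [9]. Related ideas give the exact asymptotic discrepancy of the greater-than matrix [10]. A step-shaped error curve is analogous to the greater-than problem, whose one-way communication complexity is $\Omega(\log n)$ for both classical and quantum messages [11], [12]. That analogy suggests a polynomial rank bound for a single step, but it does not supply the exponent. Our construction borrows comparison by hashing [13], the reduction of the number of random seeds [14], and systematic sampling [15]. To our knowledge, the sharp sum rule for inference errors, its multi-scale form, and the matching characterization are new.

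## II. Inference Error and Feature Rank

### A. Learning Model

Let $\{(Y_t,X_t),t\in\mathbb Z\}$ be a stationary process. The target $Y_t$ is a real vector with $0<\sigma^2=\mathbb E\|Y_t-\mathbb EY_t\|^2<\infty$. The training and inference data have the same distribution.

**Definition 1 (Source of Rank $d$).** A source of rank $d\ge1$ is such a process together with a map $\psi:\mathcal X\to\mathbb R^d$ satisfying $\mathbb E\|\psi(X_t)\|^2<\infty$. Its inference error is
$$
p(\delta)=\min_{c,\,G}\ \mathbb E\big\|Y_t-c-G\psi(X_{t-\delta})\big\|^2\in[0,\sigma^2],\tag{1}
$$
where the vector $c$ and the matrix $G$ are optimized separately for each $\delta$.

This definition covers three settings.

1. *Finite alphabets, as in [1].* If $|\mathcal X|=d+1$, let $\psi$ consist of the indicators of $d$ symbols. Then (1) minimizes over all predictors, so $p(\delta)$ is the $L$-conditional entropy $H_L(Y_t|X_{t-\delta})$ of [1] for the quadratic loss.
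2. *Gaussian data.* If $X_t\in\mathbb R^d$ and the process is jointly Gaussian, the same is true with $\psi(x)=x$.
3. *Neural predictors.* The map $\psi$ can be a last hidden layer of width $d$ that is shared by all AoI values and followed by an optimal AoI-dependent linear layer.

### B. Features of Unrestricted Rank

Following [1], we call a source *$\epsilon$-Markov* if
$$
\mathbb E\Big[D_{\chi^2}\big(P_{Y_t|X_{t-\delta},X_{t-\delta'}}\,\big\|\,P_{Y_t|X_{t-\delta}}\big)\Big]\le\epsilon^2\quad\text{for all }0\le\delta\le\delta',\tag{2}
$$
where $D_{\chi^2}$ is the $\chi^2$-divergence.

**Proposition 1.** Let $f:\{0,\dots,N-1\}\to(0,1]$. There is an $\epsilon$-Markov Gaussian source with a scalar target and $p(\delta)=\sigma^2f(\delta)$ for $0\le\delta<N$ if and only if $f(\delta)\le(1+\epsilon^2)f(\delta')$ whenever $\delta\le\delta'$. Rank $N$ suffices.

*Proof.* See Appendix A.

A stronger conclusion about these curves therefore needs an additional parameter. The next section shows that the rank is such a parameter.

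## III. Sum Rules for Information Aging

### A. Inference Error around One AoI Value

For positive integers $n$ and $d$, define
$$
w_k=\frac{1}{k-\frac12}\Big(1-\frac{k-\frac12}{n}\Big)^2\quad(1\le k\le n),\qquad \kappa_d=\sum_{j=1}^d\frac1{j-\frac12}.
$$
Comparison with integrals gives $\ln d+\frac32\le\kappa_d\le\ln d+2$. Expanding the square gives
$$
\sum_{k=1}^nw_k=\kappa_n-\tfrac32\ge\ln n.\tag{3}
$$

**Theorem 1.** Every source of rank $d$ satisfies, for all integers $D\ge n\ge1$,
$$
\bigg|\sum_{k=1}^nw_k\big[p(D+k-1)-p(D-k)\big]\bigg|\le\sigma^2\kappa_d.\tag{4}
$$
For each $d$, no smaller constant than $\kappa_d$ is valid for all $n$ and $D$. This remains true if only Gaussian sources, or only features with $d+1$ symbols, are allowed.

*Proof.* See Appendix C.

For $n\ge2$, divide (4) by the sum in (3). The weighted mean error of the $n$ fresher features then differs from that of the $n$ staler features by at most $\sigma^2(2+\ln d)/\ln n$. This is a two-sided, averaged counterpart of the $\epsilon$-data processing inequality of [1], and it needs no Markov assumption. The Gaussian sources that approach equality are instances of the delayed-system toy example in [1].

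Combining (3) and (4) gives the following.

**Corollary 1.** For a source of rank $d$, the following hold.

(a) Suppose that $p(\delta')-p(\delta)\ge a\sigma^2$ for all $D-n\le\delta<D\le\delta'<D+n$, where $D\ge n$ and $a\ge0$. Then $d\ge e^{-2}n^a$. The same holds for a downward jump.

(b) If $p$ is non-decreasing and $D\ge2$, then $p(D)-p(D-1)\le\sigma^2(2+\ln d)/\ln D$.

Part (b) adds to [1, Theorem 1] even in the Markov case. For example, an error that is zero before a deadline $D$ and equals $\sigma^2$ from then on requires a rank proportional to $D$.

### B. Inference Error on Several Time Scales

A curve may change on a short time scale near one AoI value and on a long time scale near another. Applying Theorem 1 to each change would allow each of them its own budget of $\ln d$. In fact, they must share one.

**Theorem 2.** Let $2\le n_0<n_1<\dots<n_J$ be integers, each dividing the next. Let $D_j\ge n_j$ be integers, and let $0<\zeta\le\frac12$. Every source of rank $d$ satisfies
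$$
\sum_{j=1}^J\bigg|\sum_{k=n_{j-1}+1}^{n_j}\frac{p(D_j+k)-p(D_j-k)}{k\,\sigma^2}\bigg|\le\frac{\ln(1+d)}{1-\zeta}+J\Big(18+2\ln\frac4\zeta\Big).\tag{5}
$$

*Proof.* See Appendix D.

The proof divides the spectrum of the target into finer and finer arcs and tracks how much of the rank lies in each arc. The average logarithm of this local rank pays for the changes on each time scale, and the payments telescope.

## IV. Minimum Feature Rank for a Given AoI Function

### A. Characterization of the Minimum Rank

Let $f:\{0,\dots,N-1\}\to[0,1]$, and let $V(f)=\sum_{\delta=1}^{N-1}|f(\delta)-f(\delta-1)|$ be its total variation. A source *realizes $f$ within $\eta$* if $|p(\delta)/\sigma^2-f(\delta)|\le\eta$ for all $0\le\delta<N$.

**Definition 2 (Sharpness).** The contrast of $f$ on the time scale $T$ and the sharpness of $f$ are
$$
c_f(T)=\max_{0\le b\le N-2T}\bigg|\frac1T\sum_{k=0}^{T-1}\big[f(b+T+k)-f(b+k)\big]\bigg|,\qquad\Lambda(f)=\sum_{T=1}^{\lfloor N/2\rfloor}\frac{c_f(T)}{T}.
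$$

Thus $c_f(T)$ is the largest difference between the averages of $f$ over two adjacent windows of length $T$.

**Theorem 3.** There is a universal constant $C$ with the following property. Let $N\ge16$, $0<\eta<1$, and $f:\{0,\dots,N-1\}\to[0,1]$ satisfy
$$
V(f)+1\le\eta^3\,\frac{\ln N}{\ln\ln N}.\tag{6}
$$

(a) Every source of rank $d$ that realizes $f$ within $\eta$ has
$$\ln d\ge\Lambda(f)-C\eta\ln N.$$

(b) Some ergodic source with a binary target and a finite feature alphabet realizes $f$ within $\eta$ and has
$$\ln|\mathcal X|\le\Lambda(f)+C\eta\ln N.$$
A Gaussian source with a scalar target and feature dimension $|\mathcal X|-1$ has the same error curve.

*Proof.* See Appendix E.

If $V(f)=o(\ln N/\ln\ln N)$, then (6) allows $\eta\to0$, and the minimum rank is $e^{\Lambda(f)}N^{o(1)}$. For finite alphabets, $\Lambda(f)/\ln2+o(\ln N)$ bits per feature are therefore necessary and sufficient. The binary target in part (b) indicates a rare event, and the tolerance is measured relative to its variance. The sources in part (b) are not claimed to be nearly Markovian.

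### B. Examples

*Deadline.* Let $N$ be even, and let $f$ have a single step of height $a$ at $N/2$. Then $c_f(T)=a$ for every $T$, so $\Lambda(f)=a\ln N+O(1)$. The exponent in Corollary 1(a) is therefore optimal for every $a\in(0,1)$.

*Response delay.* Delayed systems produce a dip in the error curve [1]. Let $f$ equal $1$ except for one dip, which falls linearly by $a$ over $u$ slots and recovers linearly over $v\ge u$ slots. Suppose that its bottom is at least $v$ slots from both ends of the range. Then
$$c_f(T)\le a\min\{T/u,\ 1,\ (u+v)/T\}.$$
For $u\le T\le v$, two windows that meet at the bottom give $c_f(T)\ge a(1-u/T-T/v)$. Hence $\Lambda(f)=a\ln(v/u)+O(1)$, and the minimum rank is $(v/u)^aN^{o(1)}$. For a given depth, the exponent is determined by the asymmetry of the dip.

### C. Sensitivity of Selection-from-Buffer

Consider the single-source system of [1] with a constant transmission time $T$. The zero-wait policy that always sends the feature in buffer position $b$ has average error
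$$\bar p(T,b)=\frac1T\sum_{k=0}^{T-1}p(T+b+k).$$
The largest effect of moving the buffer position by one transmission time is
$$s(T)=\max_{0\le b\le N-3T}|\bar p(T,b+T)-\bar p(T,b)|.$$

**Corollary 2.** If a source of rank $d$ realizes within $\eta$ a function $f$ that satisfies the conditions of Theorem 3, then
$$
\sum_{T\le N/3}\frac{s(T)}{T}\le\sigma^2\big(\ln d+O(\eta\ln N)\big).\tag{7}
$$
For the deadline example of any height, the sources of Theorem 3(b) attain (7) up to the $O(\eta\ln N)$ term.

*Proof.* We have $s(T)\le\sigma^2(c_f(T)+2\eta)$, so Theorem 3(a) gives (7). In the deadline example, the choice $b=N/2-2T$ gives $s(T)\ge\sigma^2(a-2\eta)$ for all $T\le N/4$, while $\ln d\le a\ln N+O(\eta\ln N)$. ∎

To leading order, each bit of a finite-alphabet feature allows one octave of transmission times on which such a move can change the error by the whole target variance.

### D. Role of the Assumptions

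**Proposition 2.** The following hold for every $N$.

(a) There is an $f$ with $\Lambda(f)=O(1)$ such that every source realizing $f$ within $\frac14$ has rank $\Omega(N)$.

(b) For every $f:\{0,\dots,N-1\}\to[0,1]$, there are a stationary finite-alphabet process with binary features and a loss $L$ with values in $[0,2]$ such that $H_L(Y_t)=1$ and $H_L(Y_t|X_{t-\delta})=f(\delta)$ for $0\le\delta<N$.

*Proof.* See Appendix F.

Here $H_L$ denotes the minimum expected loss, as in [1]. Part (a) shows that Theorem 3(b) needs some regularity condition on $f$. Part (b) shows that no sum rule depending only on the feature alphabet holds for all losses and targets.

## V. Conclusions

For stationary data under the quadratic loss, the feature rank limits how abruptly the inference error can change with the AoI. We obtained the best constant in this limit around one AoI value. For curves of small total variation, we showed that the condition $\Lambda(f)\le\ln d$ describes the realizable curves to leading order. These restrictions matter when the rank is smaller than the range of AoI values of interest. It remains open how far (6) can be relaxed and whether a similar characterization holds for the logarithmic loss.

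## References

[1] M. K. C. Shisher and Y. Sun, "How does data freshness affect real-time supervised learning?" in *ACM MobiHoc*, 2022; arXiv:2208.06948.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[3] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, 2019.

[4] M. K. C. Shisher, Y. Sun, and I.-H. Hou, "Timely communications for remote inference," *IEEE/ACM Trans. Netw.*, 2024; arXiv:2404.16281.

[5] M. K. C. Shisher and Y. Sun, "On the monotonicity of information aging," arXiv:2403.03380.

[6] M. K. C. Shisher, B. Ji, I.-H. Hou, and Y. Sun, "Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, 2023.

[7] W. Szpankowski and U. Vaccaro, "Temporal information," arXiv:2612.48381.

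[8] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

[9] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[10] S. Srinivasan and A. Yehudayoff, "The discrepancy of greater-than," arXiv:2309.08703.

[11] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, 1998.

[12] P. Sen and S. Venkatesh, "Lower bounds in the quantum cell probe model," arXiv:quant-ph/0104100.

[13] N. Nisan, "The communication complexity of threshold gates," in *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993.

[14] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

[15] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

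[16] P. Balister, "Bounds on Rudin–Shapiro polynomials of arbitrary degree," arXiv:1909.08777.

## VI. Appendix

### A. Proof of Proposition 1

The $\chi^2$-mutual information of a Gaussian pair with correlation $\rho$ is $\rho^2/(1-\rho^2)$. Apply this conditionally on $X_{t-\delta}$ to $Y_t$ and its conditional mean given both features. The left side of (2) then equals
$$
\frac{\operatorname{Var}(Y_t|X_{t-\delta})}{\operatorname{Var}(Y_t|X_{t-\delta},X_{t-\delta'})}-1.\tag{8}
$$
The denominator is at most $p(\delta')$, which proves necessity.

For sufficiency, let $W_t(\cdot)$, $t\in\mathbb Z$, be independent standard Brownian motions. Set
$$Y_t=W_t(1),\qquad X_t=\big(W_{t+k}(1-f(k))\big)_{0\le k<N},$$
and extend $f$ by the value $1$ for $\delta\ge N$. The feature $X_{t-\delta}$ reveals $W_t(1-f(\delta))$ and nothing else about $W_t$. Hence the numerator in (8) is $f(\delta)$ and the denominator is $\min\{f(\delta),f(\delta')\}$. Condition (2) follows. ∎

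### B. Spectral Representation and an Eigenvalue Lemma

Both $p$ and $\sigma^2$ are sums over the coordinates of the target. By the triangle inequality, it suffices to prove (4) and (5) for a scalar target.

Let $y_\delta=(Y_\delta-\mathbb EY_\delta)/\sigma$. By Herglotz's theorem, there is a probability measure $\mu$ on the circle $[0,2\pi)$ such that $y_\delta\mapsto e_\delta$, where $e_\delta(\theta)=e^{i\delta\theta}$, identifies the closed complex span of the $y_\delta$ with $L^2(\mu)$.

Take the orthogonal projection onto the span of the centered coordinates of $\psi(X_0)$, and let $Q$ be its compression to this space. Then $0\le Q\le I$ and $\operatorname{rank}Q\le d$. Using (1) for negative $\delta$ as well, stationarity gives
$$
g(\delta):=1-p(\delta)/\sigma^2=\langle e_\delta,Qe_\delta\rangle\in[0,1],\qquad\delta\in\mathbb Z.
$$
If $A$ has the integral kernel $\sum_\delta a_\delta e^{i\delta(\theta-\theta')}$ with $\sum_\delta|a_\delta|<\infty$, then
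$$
\operatorname{tr}(QA)=\sum_\delta a_\delta\,g(\delta).\tag{9}
$$
Because $Q$ has finite rank, Fubini's theorem lets us average uniformly bounded kernels inside the trace.

For a compact self-adjoint operator $A$, let $\lambda_t(A)$ be its $t$-th largest positive eigenvalue, or zero if there is none. By the min-max principle, compression does not increase $\lambda_t$. If $0\le Q'\le I$ has finite rank, expanding the trace in an eigenbasis of $A$ gives
$$
\operatorname{tr}(Q'A)\le\sum_{t=1}^{\lceil\operatorname{tr}Q'\rceil}\lambda_t(A).\tag{10}
$$

**Lemma 1.** Let $\xi$ and $\beta$ be real measurable functions on a measure space of finite total mass $a$. The operator $A$ with kernel
$$i\pi\, e^{i(\beta(x)-\beta(x'))}\operatorname{sgn}\big(\xi(x)-\xi(x')\big)$$
is compact and self-adjoint, and $\lambda_t(\pm A)\le a/(t-\frac12)$.

*Proof.* The kernel is bounded and Hermitian. After scaling and a unitary conjugation, we may take $a=1$ and $\beta=0$. The operator vanishes on the orthogonal complement of the functions of $\xi$. We may therefore take the space to be $\mathbb R$ with $\xi(x)=x$.

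Let $F^{-1}$ be the quantile function of the measure. The map $v\mapsto v\circ F^{-1}$ is an isometry into $L^2[0,1]$. Under this isometry, $A$ is a compression of the operator $A_0$ with kernel $i\pi\operatorname{sgn}(s-s')$. Indeed, the two signs differ only on squares corresponding to atoms. On each such square the embedded functions are constant, and $\operatorname{sgn}(s-s')$ integrates to zero.

Direct integration shows that $A_0$ has the orthonormal eigenbasis $e^{2\pi i(t-1/2)s}$, $t\in\mathbb Z$, with eigenvalues $1/(t-\frac12)$. ∎

### C. Proof of Theorem 1

Let $A$ have the kernel
$$
\sum_{x\in\mathbb Z+1/2}\frac{(1-|x|/n)_+^2}{x}\,e^{i(D-1/2+x)(\theta-\theta')}.\tag{11}
$$
By (9), the left side of (4) is $\sigma^2|\operatorname{tr}(QA)|$.

The Fourier series of the square wave is
$$\sum_{x\in\mathbb Z+1/2}\frac{e^{ixu}}x=i\pi\operatorname{sgn}\sin\frac u2,$$
and its symmetric partial sums are uniformly bounded. Let $\nu$ be the Fejér probability measure on $\mathbb R$, whose characteristic function is $(1-|x|/n)_+$. By dominated convergence, (11) equals
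$$
e^{i(D-1/2)(\theta-\theta')}\iint i\pi\operatorname{sgn}\sin\frac{(\theta+\tau)-(\theta'+\tau')}2\,d\nu(\tau)\,d\nu(\tau').
$$
Write $\theta+\tau=\xi+2\pi r$ with $\xi\in[0,2\pi)$ and $r\in\mathbb Z$. The sign in the integrand is then $(-1)^{r-r'}\operatorname{sgn}(\xi-\xi')$.

Consequently, $A$ is the compression, to functions of $\theta$ alone, of the operator in Lemma 1 on $L^2(\mu\otimes\nu)$ with $\beta=(D-\frac12)\theta+\pi r$. Thus $\lambda_t(\pm A)\le1/(t-\frac12)$, and (10) proves (4).

For optimality, take $D=n\ge d$. Let $W_t$ be i.i.d. standard Gaussian, $X_t=(W_t,\dots,W_{t-d+1})$, and $Y_t=W_{t-D+1}$. Then $p=0$ on $\{D-d,\dots,D-1\}$ and $p=1$ elsewhere. The left side of (4) is $\sum_{k\le d}w_k$, which tends to $\kappa_d$ as $n\to\infty$.

For finite alphabets, let $\Theta_0$ be uniform on $\mathbb Z_P$ with $P>2D$, and let $\Theta_t=\Theta_0-t$. Set $Y_t=\mathbf 1(\Theta_t=0)$. Let $X_t=\Theta_t$ if $\Theta_t\in\{D-d,\dots,D-1\}$, and let $X_t$ be an erasure symbol otherwise. As $P\to\infty$, the values $p(\delta)/\sigma^2$ for $0\le\delta<2D$ converge to those of the Gaussian example. ∎

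### D. Proof of Theorem 2

*1) A potential function.* Choose a starting point on the circle. Let $\mathcal P_j$ be the partition into $n_j$ equal half-open arcs that begins at this point. These partitions are nested.

For an arc $E$, let $\mathbf 1_E$ also denote multiplication by its indicator. Define
$$
d_E=\operatorname{tr}(\mathbf 1_EQ\mathbf 1_E),\qquad\Phi_j=\sum_{E\in\mathcal P_j}\mu(E)\ln(1+d_E).
$$
The quantity $d_E$ is non-negative and additive over disjoint arcs. Hence $0\le\Phi_j\le\ln(1+d)$.

*2) A bound for one arc.* Let $E\in\mathcal P_{j-1}$ have children $E_1,E_2,\dots\in\mathcal P_j$ in counterclockwise order. Put $v_l=e_{D_j}\mathbf 1_{E_l}$ and
$$A_E=i\pi\sum_{l,l'}\operatorname{sgn}(l-l')\,v_lv_{l'}^*.$$
We claim that
$$
|\operatorname{tr}(QA_E)|\le\frac1{1-\zeta}\sum_l\mu(E_l)\Big(\ln\frac{1+d_E}{1+d_{E_l}}+2+\ln\frac4\zeta\Big).\tag{12}
$$

For an integer $t\ge1$, call the child $E_l$ *$t$-light* if $\zeta(t-\frac12)d_{E_l}\le d_E$. By additivity, the number $r$ of other children is less than $\zeta(t-\frac12)$. On the orthogonal complement of their vectors $v_l$, the quadratic form of $A_E$ equals that of the same operator built from the $t$-light children alone. This complement has codimension at most $r$. The min-max principle and Lemma 1 give
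$$
\lambda_t(\pm A_E)\le\frac{\sum_{l:\,t\text{-light}}\mu(E_l)}{t-r-\frac12}\le\frac{\sum_{l:\,t\text{-light}}\mu(E_l)}{(1-\zeta)(t-\frac12)}.
$$

Apply (10) with $Q'=\mathbf 1_EQ\mathbf 1_E$. Child $l$ contributes to the $t$-th term only if
$$t-\tfrac12\le d_E+\tfrac12\qquad\text{and}\qquad(t-\tfrac12)d_{E_l}\le d_E/\zeta.$$
Adding these inequalities and using $t\le2(t-\frac12)$ yields
$$t\le\frac{4(1+d_E)}{\zeta(1+d_{E_l})}.$$
Since $\sum_{1\le t\le x}1/(t-\frac12)\le2+\ln x$ for $x\ge1$, (12) follows.

*3) Telescoping.* Let $A_j=\sum_{E\in\mathcal P_{j-1}}A_E$. When (12) is summed over $E\in\mathcal P_{j-1}$, the first logarithms add up to $\Phi_{j-1}-\Phi_j$. Therefore, for every starting point,
$$
\sum_{j=1}^J|\operatorname{tr}(QA_j)|\le\frac{\ln(1+d)}{1-\zeta}+J\Big(4+2\ln\frac4\zeta\Big).\tag{13}
$$

*4) Averaging.* Now choose the starting point uniformly at random. Let $h_j=2\pi/n_j\le\pi$, and let $u\in(-\pi,\pi]$ represent $\theta-\theta'$. The two points share an arc of $\mathcal P_j$ with probability $(1-|u|/h_j)_+$. When they do, their order in the arc is given by $\operatorname{sgn}u$. Thus $\mathbb EA_j$ has the kernel
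$$
e^{iD_ju}\cdot i\pi\operatorname{sgn}(u)\big[(1-|u|/h_{j-1})_+-(1-|u|/h_j)_+\big].
$$

The factor after $e^{iD_ju}$ is odd and continuous on the circle. With $\operatorname{sinc}x=(\sin x)/x$, we have
$$\int_0^h(1-u/h)\sin(ku)\,du=\frac{1-\operatorname{sinc}(kh)}k.$$
The Fourier coefficients of that factor are therefore $[\operatorname{sinc}(kh_j)-\operatorname{sinc}(kh_{j-1})]/k$ for $k\ne0$. They are absolutely summable, so (9) gives
$$
\mathbb E\operatorname{tr}(QA_j)=\sum_{k\ge1}\frac{\operatorname{sinc}(kh_j)-\operatorname{sinc}(kh_{j-1})}{k}\big[g(D_j+k)-g(D_j-k)\big].
$$

The bounds $|1-\operatorname{sinc}x|\le x$ and $|\operatorname{sinc}x|\le1/x$ for $x>0$ imply
$$\sum_{k\ge1}\frac{|\operatorname{sinc}(2\pi k/n)-\mathbf 1(k\le n)|}k\le2\pi+\frac1{2\pi}<7.$$
Since $0\le g\le1$, the $j$-th term on the left of (5) is at most $\mathbb E|\operatorname{tr}(QA_j)|+14$. Taking expectations in (13) completes the proof. ∎

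### E. Proof of Theorem 3

All implied constants in this proof are universal. Put $\zeta=\eta/8$ and $\ell=\ln\ln N\ge1$. By (6), $\ell\le\eta^3\ln N$.

#### 1) Breakpoints and Bands

Scan the AoI values in increasing order. Start a new piece whenever $f$ differs by more than $\zeta$ from its value at the start of the current piece. Replacing $f$ on each piece by that starting value gives a step function $\tilde f$ with $|f-\tilde f|\le\zeta$.

Let $\mathcal Z$ consist of the half-integers that separate the pieces, together with the endpoints $-\frac12$ and $N-\frac12$. We call the open intervals between consecutive points of $\mathcal Z$ *gaps*. We regard $\tilde f$ as a function on $\mathbb R$ that is constant on each gap and zero elsewhere. Each new piece uses more than $\zeta$ of the variation, so
$$m:=|\mathcal Z|\le V(f)/\zeta+2\le8\eta^2\ln N/\ell.$$

Define
$$
R=4\big\lceil(\ln N)^{10/\eta}\big\rceil,\qquad n_j=R^j/4,\qquad M=\min\{j:n_j\ge N\},\qquad K=\lceil12mM/\zeta\rceil.
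$$
We have $m\le8\ln N$, $1\le M\le2\ln N$, and $1/\zeta\le8(\ln N)^{1/3}$. Hence $R\ge2K$, and in particular $m/R\le\zeta$. Also $\ln R=\Theta(\ell/\eta)$, $M=O(\eta\ln N/\ell)$, and $\ln K=O(\ell)$. It follows that
$$
m\ln R+M\ln K+\eta M\ln R=O(\eta\ln N).\tag{14}
$$

For $1\le j\le M$, *band $j$* is the interval $(n_{j-1},n_j]$. The sum of $1/T$ over its integers is $\ln R+O(1)$. The band is *regular* if no gap has its length in $(n_{j-2},n_{j+1}]$. At most $3m$ bands are irregular.

For a regular band $j$, split $\mathcal Z$ into *clusters* at the *long* gaps, namely those longer than $n_{j+1}$. Each cluster has diameter at most $mn_{j-2}\le\zeta n_{j-1}$. Since $n_{j-1}<N$, no cluster contains both endpoints.

Let $f^-$ and $f^+$ be the values of $\tilde f$ on the long gaps immediately to the left and right of a cluster. A cluster containing an endpoint has only one adjacent long gap, and we give both $f^-$ and $f^+$ the value on that gap. Define
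$$
q_j=\begin{cases}\max_{\text{clusters}}|f^+-f^-|,&\text{if band }j\text{ is regular},\\1,&\text{otherwise}.\end{cases}
$$

**Lemma 2.** $\Lambda(f)=\ln R\sum_{j=1}^Mq_j+O(\eta\ln N)$.

*Proof.* First, $|c_f-c_{\tilde f}|\le2\zeta$. Let $T\le N/2$ be an integer in a regular band $j$. The interval spanned by two adjacent windows of length $T$ meets the convex hull of at most one cluster. If it meets none, $\tilde f$ is constant on it.

Otherwise, choose a point $z$ of that cluster. On the two windows, $\tilde f$ agrees with the single step from $f^-$ to $f^+$ at $z$, except at no more than $\zeta n_{j-1}\le\zeta T$ integers. Hence $c_{\tilde f}(T)\le q_j+\zeta$.

If $q_j>0$, a maximizing cluster is farther than $n_{j+1}$ from both endpoints. Windows that meet at one of its points then fit inside the range for every integer $T$ in the band. They give $c_{\tilde f}(T)\ge q_j-\zeta$.

Sum these estimates with weights $1/T$. The irregular bands contribute $O(m\ln R)$ to either side of the claim. The total discrepancy is $O(\zeta\ln N+M+m\ln R)$, and (14) applies. ∎

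#### 2) Proof of Part (a)

Consider a regular band $j\ge2$ with $q_j>0$. Choose $z$ in a maximizing cluster and put $D_j=z+\frac12$, which is at least $n_j$. For every integer $k$ in the band, $D_j-k$ and $D_j+k$ lie in the two adjacent long gaps. Therefore
$$\Big|\frac{p(D_j+k)-p(D_j-k)}{\sigma^2}-(f^+-f^-)\Big|\le2(\eta+\zeta)\le3\eta.$$

Apply Theorem 2 to the integers $n_1<\dots<n_M$, with arbitrary admissible centers for the other bands. If $M=1$, the sum is empty. Band $1$ and the irregular bands account for only $O(m\ln R)$ in Lemma 2. Hence the left side of (5) is at least $\Lambda(f)-O(\eta\ln N)$.

The last term of (5) is $O(M\ln K)=O(\eta\ln N)$. Since $\Lambda(f)\le1+\ln N$, multiplying by $1-\zeta$ gives
$$\ln(1+d)\ge\Lambda(f)-O(\eta\ln N).$$
Finally, $\ln(1+d)\le\ln d+\ln2$ and $\eta\ln N\ge1$. This proves part (a).

#### 3) A Randomized Decoder

For part (b), the hidden state of the source will rotate on a torus. We first construct a function on the torus whose value near the $\delta$-th point of the orbit equals $\tilde f(\delta)$ on average. Coarse coordinates identify a nearby breakpoint and the band that needs to be resolved. A fine coordinate for band $j$ costs a factor of about $R$ in alphabet size, and it is included only with probability $q_j$.

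A *seed* consists of the following independent choices.

- For each $j=1,\dots,M$, a number $\alpha_j$ is drawn uniformly from $[0,1/(Kn_j)]$.
- A set $\mathcal J\subseteq\{1,\dots,M\}$ is drawn with $\Pr(j\in\mathcal J)=q_j$ and $|\mathcal J|\le\sum_jq_j+1$. To draw it, place half-open intervals of lengths $q_j$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$ [15].

The seed defines a torus with at most $2M$ coordinates, each in $\mathbb R/\mathbb Z$:

| Coordinate | Frequency | Width |
|---|---|---|
| Coarse, $\theta_j$ for $1\le j\le M$ | $\alpha_j$ | $1/K$ |
| Fine, $\theta'_j$ for $j\in\mathcal J$ | $1/(4Kn_j)$ | $1/(4KR)$ |

Let $\boldsymbol\alpha$ be the vector of frequencies. Let $\mathcal B$ be the box whose side in a coordinate of width $\rho$ is $[0,\rho)$. Divide that coordinate into $K/\rho$ intervals of length $\rho/K$. The resulting number of *cells* is at most
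$$
(2K)^{4M}R^{\,\sum_jq_j+1}.\tag{15}
$$

Next, assign a default value $v_{j,z}\in[0,1]$ to each band $j$ and each $z\in\mathcal Z$. For an irregular band, take $v_{j,z}=0$. For a regular band, let $f^\pm$ belong to the cluster of $z$, put $a=|f^+-f^-|\le q_j$, and choose $v_{j,z}\in[0,1]$ such that $\min\{f^-,f^+\}=(1-a)v_{j,z}$. Then
$$
f^\pm-v_{j,z}\in\{-a\,v_{j,z},\ a(1-v_{j,z})\}.\tag{16}
$$

Write $\|x\|$ for the distance from $x$ to the nearest integer. At a point of the torus, say that the pair $(j,z)$ *passes* if $\|\theta_j-z\alpha_j\|\le2/K$. The decoder $\Psi$ outputs $0$ if no pair passes. Otherwise it selects the passing pair with the smallest $j$, breaking ties by the smallest $z$, and proceeds as follows.

- If $j\notin\mathcal J$, it outputs $v_{j,z}$.
- If $j\in\mathcal J$, it finds the unique $\hat\delta\in[z-2Kn_j,z+2Kn_j)$ with $\hat\delta/(4Kn_j)\equiv\theta_j'\pmod 1$. It outputs $v_{j,z}+(\tilde f(\hat\delta)-v_{j,z})/q_j$, clipped to $[0,1]$.

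For a cell, $\Psi$ means its value at the lower corner. For a fixed seed, let $F(\delta)$ be the mean of $\Psi$ on the cell that contains a uniform point of $\delta\boldsymbol\alpha+\mathcal B$.

**Lemma 3.** For each integer $0\le\delta<N$, the mean over the seed satisfies $|\mathbb EF(\delta)-\tilde f(\delta)|\le\zeta$.

*Proof.* If $|\delta-z|>Kn_j$, then $(\delta-z)\alpha_j$ is uniform on an interval of length greater than one. Thus $\|(\delta-z)\alpha_j\|\le3/K$ has probability at most $12/K$. With probability at least $1-12mM/K\ge1-\zeta$, this happens for no such pair $(j,z)$.

Fix coarse frequencies with this property, and fix the coarse coordinates of the uniform point. These variables are independent of $\mathcal J$, and they determine the selected pair.

In each coordinate, the cell corner is within one width of $\delta\boldsymbol\alpha$. Hence every pair with $|\delta-z|\le n_j$ passes, including all pairs with $j=M$. Moreover, no pair with $|\delta-z|>Kn_j$ passes. The selected pair therefore satisfies
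$$
|\delta-z|\le Kn_j,\qquad\operatorname{dist}(\delta,\mathcal Z)>n_{j-1}.\tag{17}
$$
For $j=1$, the second inequality holds because $n_0=\frac14$.

If $j\in\mathcal J$, the fine coordinate equals $(\delta+e)/(4Kn_j)$ modulo $1$ for some $|e|\le n_{j-1}$. By (17), $\hat\delta=\delta+e$ and $\tilde f(\hat\delta)=\tilde f(\delta)$. If band $j$ is irregular, then $q_j=1$, and the output is $\tilde f(\delta)$.

Suppose that band $j$ is regular. The cluster of $z$ has diameter at most $n_{j-1}$, and $Kn_j<n_{j+1}$. So (17) places $\delta$ in a long gap adjacent to this cluster, and $\tilde f(\delta)\in\{f^-,f^+\}$. By (16) and $a\le q_j$, no clipping occurs. If $q_j>0$, the mean output over $\mathcal J$ is
$$v_{j,z}+q_j\cdot\frac{\tilde f(\delta)-v_{j,z}}{q_j}=\tilde f(\delta).$$
If $q_j=0$, the output is $v_{j,z}$, which equals $\tilde f(\delta)$ by (16). The excluded frequencies change the mean by at most $\zeta$. ∎

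Draw $S=\lceil\zeta^{-2}\ln(2N)\rceil$ independent seeds, and let $\bar F$ be the average of their functions $F$. By Hoeffding's inequality, $|\bar F(\delta)-\mathbb EF(\delta)|>\zeta$ has probability at most $1/(2N^2)$ for each $\delta$. We may therefore fix the seeds so that
$$
|\bar F(\delta)-f(\delta)|\le3\zeta,\qquad0\le\delta<N.\tag{18}
$$

#### 4) Proof of Part (b)

Define the hidden state as follows. With probability $1-\zeta$, the source is *off*. Otherwise it is *on* and uses one of the $S$ seeds, chosen with probability inversely proportional to the volume of its box. Its phase is $\Theta_t=\Theta_0-t\boldsymbol\alpha$, where $\Theta_0$ is uniform on the torus of that seed.

Set $Y_t=1$ if the source is on and $\Theta_t\in\mathcal B$, and $Y_t=0$ otherwise. When the source is off, $X_t$ is an erasure symbol $\perp$. When it is on, $X_t=\perp$ with probability equal to the value of $\Psi$ on the cell of $\Theta_t$, using fresh randomness in each slot. Otherwise $X_t$ reports the index of the seed and the cell.

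This process is stationary. Since $\ln S=O(\ell)$, (14), (15), and Lemma 2 give
$$\ln|\mathcal X|\le\Lambda(f)+O(\eta\ln N).$$

Let $\pi_1=\Pr(Y_t=1)\in(0,\zeta]$ and $\hat Y=\Pr(Y_\delta=1|X_0)$. Because $p(\delta)=\mathbb E[Y_\delta(1-\hat Y)]$,
$$p(\delta)/\pi_1=\mathbb E[1-\hat Y\mid Y_\delta=1].$$
Given $Y_\delta=1$, the seed is uniform over the $S$ choices, and $\Theta_0$ is uniform on $\delta\boldsymbol\alpha+\mathcal B$. Hence $\Pr(X_0=\perp|Y_\delta=1)=\bar F(\delta)$. There are three cases.

- If $X_0=\perp$, then $\hat Y\le\Pr(\text{on}\,|X_0=\perp)\le\zeta$.
- If $X_0$ reports a cell contained in $\delta\boldsymbol\alpha+\mathcal B$, then $\hat Y=1$.
- The remaining case has conditional probability at most $2M/K\le\zeta$. Indeed, partially covered cells occupy at most a fraction $1/K$ of each side of the box.

It follows that $|p(\delta)/\pi_1-\bar F(\delta)|\le\zeta$. Since $\sigma^2=\pi_1(1-\pi_1)$ and $p(\delta)\le\sigma^2$, we also have $|p(\delta)/\sigma^2-p(\delta)/\pi_1|\le\zeta$. By (18), the source realizes $f$ within $5\zeta$.

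To make the source ergodic, redraw the entire hidden state from its stationary law with probability $\gamma=\zeta\sigma^2/N$ in each slot. The new process is stationary and mixing, and its one-slot distribution is unchanged. For $0\le\delta<N$, the law of $(Y_\delta,X_0)$ changes by at most $N\gamma$ in total variation. Optimal predictions lie in $[0,1]$, so $p(\delta)$ changes by at most $\zeta\sigma^2$. The final tolerance is $6\zeta<\eta$.

Finally, let $\psi$ consist of the indicators of all but one feature symbol. Take the stationary Gaussian process with the same covariance function as $(Y_t,\psi(X_t))$. The error (1) depends only on these covariances, so this Gaussian source has the same error curve. ∎

### F. Proof of Proposition 2

(a) Let $r_\delta\in\{-1,1\}$ be the Rudin–Shapiro sequence. There is a universal constant $C_1$ such that
$$\Big|\sum_{\delta=b}^{b+T-1}r_\delta e^{i\delta u}\Big|\le C_1\sqrt T$$
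for all $b\ge0$, $T\ge1$, and real $u$ [16]. Take $f=(1+r)/2$. Then $c_f(T)\le C_1/\sqrt T$, so $\Lambda(f)=O(1)$.

For a scalar target, let $A$ have the kernel $\sum_{\delta=0}^{N-1}r_\delta e^{i\delta(\theta-\theta')}$. The Hilbert–Schmidt norms of $A$ and $Q$ are at most $C_1\sqrt N$ and $\sqrt d$, respectively. By (9),
$$\Big|\sum_{\delta=0}^{N-1}r_\delta g(\delta)\Big|\le C_1\sqrt{Nd}.$$
For a vector target, $g$ is a convex combination of the corresponding functions of its coordinates, so the same bound holds.

If the source realizes $f$ within $\frac14$, then $|g-(1-r)/2|\le\frac14$. This gives $\sum_\delta r_\delta g(\delta)\le\frac12C_1\sqrt N-N/4$. Therefore $N/4\le C_1\sqrt N(\sqrt d+\frac12)$, and $d\ge N/(36C_1^2)$.

(b) Let the $X_t$ be i.i.d. uniform signs, and let $Y_t=(X_{t-k})_{0\le k<N}$. An action is a pair $(k,x)$ with $0\le k<N$ and $x\in\{-1,1\}$. Define
$$L\big(y,(k,x)\big)=1-(1-f(k))\,x\,y_k.$$
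Without an observation, every action has expected loss $1$. Given $X_{t-\delta}$, the action $(\delta,X_{t-\delta})$ has loss $f(\delta)$, and every other action has expected loss at least $1$. Hence $H_L(Y_t)=1$ and $H_L(Y_t|X_{t-\delta})=f(\delta)$. ∎
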